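# Robust Langevin Sampling: Recovering the Spread of the Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust Langevin algorithm Rob-ULA of Bhatia et al. approximates the clean posterior up to a Wasserstein error that does not shrink with the sample size. In large samples this says nothing about posterior uncertainty. We ask whether the sampler can also reproduce the spread of the clean posterior. We construct a polynomial-time robust mean estimator with optimal error whose correction to the sample mean is $O(\sqrt{\epsilon\log d})$-Lipschitz in spectral norm, where $\epsilon$ is the fraction of outliers and $d$ is the dimension. With this estimator, Rob-ULA recovers posterior variances to relative error $O(\sqrt{\epsilon\log d})$ in well-conditioned problems. We prove that this Lipschitz constant is optimal, including the logarithm.

## 1 Introduction

A posterior distribution reports where a parameter lies and how uncertain that location is. Bhatia, Ma, Dragan, Bartlett and Jordan [3] gave a finite-sample treatment of posterior sampling when a fraction $\epsilon$ of the $n$ observations is corrupted. Their algorithm, Rob-ULA, runs Langevin dynamics with the average gradient replaced by a robust mean of the gradients. Its output is within Wasserstein distance of order $\sqrt{\epsilon\log d}$ of the *clean posterior*, the posterior given only the uncorrupted data.

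The clean posterior has radius of order $\sqrt{d/n}$. Once $n\ge d/\epsilon$, a point mass at a robust estimate meets the same guarantee. This leaves a basic question: **can the gradient estimator be chosen so that Rob-ULA also reports the right uncertainty, and how accurately?**

The location of a Langevin chain depends on the size of the gradient error. Its spread depends on how quickly that error varies with the parameter. We therefore need a robust mean that responds like the sample mean when all its inputs move slightly. In regression, a unit change in the parameter moves each gradient by about $\sqrt d$, but moves the normalized matrix of gradients by only $O(1)$ in spectral norm. The perturbation must therefore be measured in spectral norm.

Informally, our main result is that among estimators with the optimal error $O(\sqrt\epsilon)$, the smallest possible Lipschitz constant of the correction to the sample mean is
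$$\Theta\big(\sqrt{\epsilon\log d}\,\big),\qquad\text{for } n\ge d\ge \operatorname{poly}(1/\epsilon).$$
The upper bound gives a version of Rob-ULA whose variances have this relative error, uniformly in $n$. The lower bound shows that no regular estimator with optimal error does better. The factor $\log d$ in [3] comes from a particular estimator and can be removed from the location error. For the spread it is unavoidable.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 gives the estimator and the sampling guarantee, and Section 5 applies them to mean estimation and regression. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

### 2.1 Robust statistical procedures

Following Prasad et al. [19], Rob-ULA applies the estimator of Lai, Rao and Vempala [14] to gradients. Filtering and reweighting achieve error $O(\sqrt\epsilon)$ under bounded covariance, with no logarithm [9, 20]. Our estimator borrows the alternation of reweighting and recentering from [8], and the smoothing of the top eigenvalue from [10, 13]. The new ingredient is a Lipschitz analysis of the weights.

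Chen et al. [7] robustly estimate posterior means in Gaussian models. Minsker and Yao [16] and Wu et al. [21] study the asymptotic shape of robust generalized posteriors. These results do not address the spread of a chain driven by robust gradients.

### 2.2 Stability and Lipschitz maps

Pittas and Pensia [18] bound the estimation error when outliers are combined with perturbations that are small in every direction. Such bounds retain an additive term as the perturbation vanishes, so they give no Lipschitz constant. Iverson et al. [12] study sensitivity to the replacement of observations. Boudou et al. [4, 5] study the instability of robust gradient descent, and show that only positively affine aggregation preserves monotonicity for all inputs. Our results quantify how much strong convexity compensates for this.

Ball [1] and Naor et al. [17] showed that Hilbert-valued Lipschitz maps on subsets of uniformly smooth spaces, such as the Schatten $p$-class, can be extended. The loss is $O(\sqrt p)$. This suggests the order of our upper bound, but supplies neither an algorithm nor a lower bound.

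The last step of our lower bound uses Ball's Markov type inequality, as Linial, Magen and Naor [15] did for graphs of large girth. We also use random permutation models of Markov chains on trees, as in Bowen [6], and the averaging of nested projections familiar from operator theory. To our knowledge, a dimension-dependent lower bound for the spectral-norm Lipschitz constant of robust means is new.

## 3 Background

### 3.1 Robust Langevin sampling

Let $g_i(\theta)$ be the negative log-likelihood of observation $i$, with $\theta\in\mathbb R^d$, and let $\pi$ be the prior density. An unknown set $\mathcal D_c\subseteq[n]$ of at least $(1-\epsilon)n$ observations is clean. The clean posterior is
$$p^*\propto e^{-nF},\qquad F=\frac1n\Big(\sum_{i\in\mathcal D_c}g_i-\log\pi\Big).$$
Write $x(\theta)=(\nabla g_1(\theta),\dots,\nabla g_n(\theta))$. Given an estimator $A:(\mathbb R^d)^n\to\mathbb R^d$ and a scaled step size $h$, Rob-ULA iterates
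$$\theta_{k+1}=\theta_k-h\Big(A(x(\theta_k))-\tfrac1n\nabla\log\pi(\theta_k)\Big)+\sqrt{2h/n}\;\xi_{k+1},\tag{1}$$
where the $\xi_k$ are independent standard Gaussian vectors.

The *clean chain* $\theta^c_k$ uses $\nabla F(\theta_k^c)$ in place of the bracket, with the same noise and the same deterministic start $\theta_0$. For smooth, strongly convex $F$, its stationary law converges to $p^*$ in $W_2$ as $h\to0$ [11].

### 3.2 Problem setup

For an array $x=(x_1,\dots,x_n)$ and a set $S\subseteq[n]$, let $\bar x_S$ be the mean over $S$ and put
$$\sigma_S(x)^2=\sup_{\|v\|=1}\frac1{|S|}\sum_{i\in S}\langle x_i-\bar x_S,v\rangle^2 .$$
We omit $S$ when $S=[n]$. An estimator $A$ is **$B$-accurate** if
$$\|A(x)-\bar x_S\|\le B\sqrt\epsilon\,\sigma_S(x)\qquad\text{for all }x\text{ and all }|S|\ge(1-\epsilon)n .$$
A constant $B$ gives the optimal order of error. The **sensitivity** $\delta(A)$ is the least constant such that
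$$\big\|(A(x)-\bar x)-(A(x')-\bar x')\big\|\le\delta(A)\,\sigma(x-x')\qquad\text{for all }x,x' .$$
For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ denote the spectral, Frobenius and Schatten norms. Constants $c,C$ are universal unless stated otherwise.

## 4 Rob-ULA with a Lipschitz Gradient Estimator

### 4.1 Robust gradient estimation

Let $p=2+2\lceil\log_2d\rceil$. We use the following smooth proxy for the squared spectral norm of an $n\times d$ matrix:
$$\Psi(Y)=\min_Z\Big\{\tfrac12\|Z\|_p^2+\tfrac12\|Y-Z\|_F^2\Big\}.$$
Write $D_u$ for the diagonal matrix with diagonal $u$.

> **Algorithm 1.** Start from $\mu=\bar x$ and repeat the following steps. Output the limit $\hat\mu(x)$.
>
> 1. Let $X$ have rows $(x_i-\mu)/\sqrt n$.
> 2. Compute the scale $s=s(X)=\min\{\|D_uX\|:u\in[0,1]^n,\ \|\mathbf 1-u\|^2\le\epsilon n\}$.
> 3. If $s>0$, let $u$ minimize $\Psi(D_uX)+\frac{s^2}{2\epsilon n}\|\mathbf 1-u\|^2$ over $\mathbb R^n$. If $s=0$, let $u$ be the indicator of the zero rows of $X$.
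> 4. Update $\mu\leftarrow\mu+\frac1n\sum_iu_i^2(x_i-\mu)$.

**Theorem 1 (Robust gradient estimation).** *Let $0<\epsilon\le1/3600$. Algorithm 1 converges. The estimator $\hat\mu$ is translation equivariant and $7$-accurate, and*
$$\delta(\hat\mu)\le210\sqrt{\epsilon\log(2d)} .$$
*It can be computed to additive error $\zeta$ in $\operatorname{poly}(n,d,\log(2+\sigma(x)/\zeta))$ arithmetic operations.*

**Remark.** The estimator needs no bound on the clean covariance. The sensitivity bound holds for all pairs of arrays, however many outliers they contain. The proof is in Appendix A.

### 4.2 Convergence analysis

**Assumption 1 (Smoothness).** The maps $\nabla F$ and $|\mathcal D_c|^{-1}\sum_{i\in\mathcal D_c}\nabla g_i$ are $L$-Lipschitz, and $\nabla^2F$ is $M$-Lipschitz.

**Assumption 2 (Strong convexity).** $\nabla^2F\succeq mI$ for some $m>0$.

**Assumption 3 (Gradient increments).** $\sigma(x(\theta)-x(\theta'))\le\Lambda\|\theta-\theta'\|$ for all $\theta,\theta'$.

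Assumption 3 is a two-point form of the covariance growth condition in [3], and implies that condition with $C_{\Sigma,1}=4\Lambda^2$. It also restricts the curvature of the corrupted losses, though their gradients may be arbitrarily large.

Let $\tilde\theta$ minimize $F$. Let $\sigma_0^2$ be the spectral norm of the second-moment matrix of the clean gradients at $\tilde\theta$. Define
$$\beta=\frac{212\,\Lambda\sqrt{\epsilon\log(2d)}+\epsilon L}{m},\qquad \Delta=\frac{16\sqrt\epsilon\,\sigma_0}{m}+2\beta\sqrt{\|\theta_0-\tilde\theta\|^2+\frac{2d}{nm}} .$$

**Theorem 2 (Recovery of the spread).** *Under Assumptions 1–3, run (1) with $A=\hat\mu$, where $\epsilon\le1/3600$, $h\le1/L$ and $\beta\le1/2$. The chain contracts $W_2$ distances by the factor $1-hm/2$ at each step. For every $k$,*
$$\mathbb E\|\theta_k-\theta_k^c\|^2\le\Delta^2,\qquad \operatorname{Cov}(\theta_k-\theta_k^c)\preceq\frac{6}{nm}\Big(\beta+\frac{M\Delta}{m}\Big)^2I .$$

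**Remarks.** The second bound is on the posterior's own scale $1/n$. It says that Rob-ULA is the clean chain plus a deterministic shift and a small fluctuation. In any direction, the standard deviations of the two chains differ by at most $\sqrt{6/(nm)}\,(\beta+M\Delta/m)$.

By contraction, the stationary laws do not depend on the start. Their means and standard deviations therefore obey these bounds with $\theta_0=\tilde\theta$.

### Proof of Theorem 2

Let $S=\mathcal D_c$. The bracket in (1) equals $\nabla F+e$, where, at $x=x(\theta)$,
$$e(\theta)=(\hat\mu(x)-\bar x)+(\bar x-\bar x_S)+(1-|S|/n)\,\bar x_S .$$
For every array $y$, Cauchy–Schwarz gives $\|\bar y-\bar y_S\|\le\sqrt{2\epsilon}\,\sigma(y)$. With Theorem 1, this shows that $e$ is $\beta m$-Lipschitz. Accuracy gives $\|e(\tilde\theta)\|\le8\sqrt\epsilon\sigma_0$.

The map $\theta\mapsto\theta-h\nabla F(\theta)$ is $(1-hm)$-Lipschitz. Both update maps are therefore $r$-Lipschitz with $r=1-hm/2$. This proves contraction, and also
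$$\|\theta_{k+1}-\theta_{k+1}^c\|\le r\|\theta_k-\theta_k^c\|+h\big(8\sqrt\epsilon\sigma_0+\beta m\|\theta_k^c-\tilde\theta\|\big).\tag{2}$$
For the clean chain,
$$\mathbb E\|\theta_{k+1}^c-\tilde\theta\|^2\le(1-hm)\,\mathbb E\|\theta_k^c-\tilde\theta\|^2+2hd/n .$$
Hence $\mathbb E\|\theta_k^c-\tilde\theta\|^2\le\|\theta_0-\tilde\theta\|^2+2d/(nm)$. Taking $L^2$ norms in (2) and summing the geometric series gives the first bound.

For the second, view $\theta_k-\theta^c_k$ as a Lipschitz function of $\xi_1,\dots,\xi_k$. Each $\theta_l$ with $l\ge1$ has a density, so $e$ is almost surely differentiable there. The Jacobian of $\theta_k$ in $\xi_j$ is $\sqrt{2h/n}$ times the ordered product of the $t=k-j$ matrices
$$I-h\nabla^2F(\theta_l)-h\,De(\theta_l),\qquad j\le l<k .$$
For the clean chain the factors are $I-h\nabla^2F(\theta^c_l)$. All factors have norm at most $r$, and corresponding factors differ by at most $h(\beta m+M\|\theta_l-\theta_l^c\|)$.

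By telescoping, the difference of the two Jacobians has $L^2$ norm at most $\sqrt{2h/n}\;t\,r^{t-1}h(\beta m+M\Delta)$. The Gaussian Poincaré inequality now gives, for unit $v$,
$$\operatorname{Var}\langle v,\theta_k-\theta_k^c\rangle\le\frac{2h^3}{n}(\beta m+M\Delta)^2\sum_{t\ge1}t^2r^{2(t-1)} .$$
Since $r\in[1/2,1)$, the sum is $(1+r^2)/(1-r^2)^3\le3/(hm)^3$. ∎

## 5 Consequences for Mean Estimation and Regression

### 5.1 Robust Bayesian mean estimation

In a Gaussian location model, $\nabla g_i(\theta)-\nabla g_i(\theta')$ does not depend on $i$. Thus $\Lambda=0$ for arbitrary outliers, and $M=0$ under a Gaussian prior. Theorem 2 applies with $\beta=\epsilon L/m$. The sensitivity of the estimator plays no role in this example.

### 5.2 Robust Bayesian linear regression

Let $g_i(\theta)=\frac12(y_i-\langle a_i,\theta\rangle)^2$, and take a Gaussian prior with precision at most $nI$. Let $\Sigma^*$ be the covariance of the clean posterior.

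**Corollary 3.** *Suppose that*
$$\frac1n\sum_{i\in\mathcal D_c}a_ia_i^\top\succeq\frac12I,\qquad \sup_{\|v\|=1}\frac1n\sum_{i=1}^n\langle a_i,v\rangle^4\le C_4 .$$
*There are $c,C>0$, depending only on $C_4$, such that if $\epsilon\log(2d)\le c$ and $h\le c$, the stationary mean $\mu_h$ and covariance $\Sigma_h$ of Rob-ULA with $A=\hat\mu$ satisfy*
$$\|\mu_h-\tilde\theta\|\le C\sqrt\epsilon\Big(\sigma_0+\sqrt{d\log(2d)/n}\Big),$$
$$\big\|(\Sigma^*)^{-1/2}\Sigma_h(\Sigma^*)^{-1/2}-I\big\|\le C\big(\sqrt{\epsilon\log(2d)}+h\big).$$

**Remark.** The corrupted responses are arbitrary. For small $\epsilon$, standard Gaussian covariates satisfy the hypotheses with a universal $C_4$, with high probability, once $n\ge Cd^2$. The proof is in Appendix C.

## 6 Lower Bounds

**Theorem 4 (The logarithm is necessary).** *Let $0<\epsilon<1/2$, $B\ge1$ and $\min(n,d)\ge CB^{40}\epsilon^{-10}$. For every $B$-accurate estimator $A$ there are distinct arrays $x,x'$, both with mean zero, such that*
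$$\|A(x)-A(x')\|\ge\delta_*\,\sigma(x-x'),\qquad\delta_*=\frac{c}{B^2}\sqrt{\epsilon\log\min(n,d)} .$$

The theorem assumes neither equivariance nor computability. It has the following consequence for the sampler.

**Corollary 5.** *Let $A$ be translation equivariant and $B$-accurate, under the conditions of Theorem 4. Fix $\Lambda>0$. Each statement below holds for some quadratic losses, with a flat prior, that satisfy Assumptions 1–3 with $m=L=1$ and $M=0$.*

*(a) If $\Lambda\delta_*>2$, the update map of Rob-ULA is not a contraction for any step size.*

*(b) Suppose also that $A$ is locally Lipschitz and depends only on the empirical distribution of its inputs. Repeat each loss $J$ times and start from $\theta_0=0$. For some unit vector $v$, every $h\le1$ and every $k$,*
$$\liminf_{J\to\infty}\ Jn\operatorname{Var}\langle v,\theta_k\rangle\ \ge\ 2h\sum_{j<k}\big(1-h+h\Lambda\delta_*/4\big)^{2j}.$$

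**Remarks.** For the clean chain, the scaled variance in (b) is $2h\sum_{j<k}(1-h)^{2j}$. If $h\le1/2$, the ratio of the two sums tends to at least $1+\Lambda\delta_*/8$ as $k\to\infty$. It diverges when $\Lambda\delta_*\ge4$. Thus both the error $\Lambda\sqrt{\epsilon\log d}$ and the threshold $\epsilon\lesssim m^2/(\Lambda^2\log d)$ in Theorem 2 are sharp. That threshold has the same form as the one assumed in [3].

Giving up optimal accuracy does not remove the dependence on dimension.

**Corollary 6.** *Suppose only that $A(x)=z$ whenever at least $(1-\epsilon)n$ of the $x_i$ equal $z$. If $\min(n,d)\ge C\epsilon^{-20}$, then $\delta(A)\ge c\sqrt\epsilon\,(\log\min(n,d))^{1/6}$.*

Both corollaries are proved in Appendix C.

### Proof of Theorem 4

We construct a reversible random walk on arrays whose steps have size $1/\rho$, where $\rho\asymp\log\min(n,d)$. For constant $B$, accuracy forces $A$ to move by order $\sqrt\epsilon$ within $O(\rho)$ steps. A Euclidean function of a reversible walk moves at most diffusively, so some step must change $A$ by order $\sqrt{\epsilon/\rho}$.

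Set
$$\alpha=\frac1{\lceil4/\epsilon\rceil},\quad b=\lceil3000B^2\rceil,\quad\rho=\Big\lfloor\tfrac1{10}\log_2\min(n,d)\Big\rfloor,\quad T=b^2\rho,\quad\lambda=1-\frac1T .$$
Then $\epsilon/5\le\alpha\le\epsilon/4$.

**Step 1: a three-state chain.** Give the states $0,1,2$ the probabilities $(\pi_0,\pi_1,\pi_2)=(1-2\alpha,\alpha,\alpha)$. State $0$ will represent clean points. Let $\psi=(0,1,b)$, whose mean is $\bar\psi=\alpha(1+b)$. Define transition probabilities
$$P_{01}=\frac{\bar\psi}{T},\qquad P_{10}=\frac{(1-2\alpha)(1+b)}T,\qquad P_{12}=P_{21}=\frac{b-\bar\psi}{(b-1)T},$$
with all remaining mass on the diagonal. The chain is reversible, and substitution gives $P(\psi-\bar\psi)=\lambda(\psi-\bar\psi)$.

The variance $V$ of $\psi$ lies between $\alpha b^2/2$ and $\alpha(1+b)^2$. The normalized eigenfunction $\phi=(\psi-\bar\psi)/\sqrt V$ therefore satisfies
$$\sqrt\alpha\le|\phi(0)|\le1,\qquad\|\phi\|_\infty\le\sqrt{2/\alpha}.$$

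The mean squared increment of $\psi$ is at most $2\alpha b/T$ from state $0$, and at most $2b^2/T$ from either other state. A chain started at $0$ leaves that state within $\rho$ steps with probability at most $\rho P_{01}\le2\alpha/b$. Each of its first $\rho$ increments of $\psi$ thus has second moment at most
$$\frac{2\alpha b}T+\frac{2\alpha}b\cdot\frac{2b^2}T=\frac{6\alpha b}T\le\frac{12}b\,V(1-\lambda^2).\tag{3}$$

**Step 2: the chain on a tree.** Let $\Gamma=\mathbb Z_2*\mathbb Z_2*\mathbb Z_2$, with identity $o$. Joining $w$ to $ws$ for each generator $s$ gives the 3-regular tree. Write $|w|$ for the depth of $w$ and $w^-$ for its parent.

Draw $W_o$ from the stationary law, and run the chain independently along the edges leading away from $o$. Put
$$\chi_o=\phi(W_o),\qquad\chi_w=\frac{\phi(W_w)-\lambda\phi(W_{w^-})}{\sqrt{1-\lambda^2}}\quad(w\ne o).$$
Listed by increasing depth, these are martingale differences. Write $\mathbb E_0$ for expectation given $W_o=0$. For $|w|,|w'|<\rho$, the martingale property and (3) give
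$$\mathbb E\chi_w\chi_{w'}=\mathbf 1\{w=w'\},\tag{4}$$
$$\mathbb E_0\chi_w=0,\qquad|\mathbb E_0\chi_w\chi_{w'}|\le\frac{12}b\mathbf 1\{w=w'\}\qquad(w,w'\ne o).\tag{5}$$
Let $w_*$ be an independent product of $6T$ independent uniform generators. Away from $o$, each factor increases the depth with probability $2/3$. Hence
$$\mathbb E\,\phi(W_o)\phi(W_{w_*})=\mathbb E\lambda^{|w_*|}\le\big(\tfrac23\lambda+\tfrac13\lambda^{-1}\big)^{6T}\le\big(1-\tfrac1{4T}\big)^{6T}\le\tfrac14 .\tag{6}$$

Let $K\le2^{\rho+1}$ be the number of words with $|w|<\rho$, and set $\zeta=\sqrt\alpha/(bK)$. The next lemma, proved in Appendix B, transfers these moments to a small finite space.

**Lemma 7.** *There are a set $\Omega$ of size $N\le C\,32^\rho B^{20}\epsilon^{-4}$, a right action of $\Gamma$ on $\Omega$, and a coloring $\operatorname{col}:\Omega\to\{0,1,2\}$ with the following property. If $\omega$ is uniform on $\Omega$ and $W_w=\operatorname{col}(\omega w)$, then $W_o$ has exactly the stationary law, and every expectation on the left of (4)–(6) is within $\zeta$ of its value on the tree.*

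The hypothesis of the theorem ensures that $N\le\frac\epsilon2\min(n,d)$.

**Step 3: the arrays.** Let $\mathcal H=L^2(\Omega)$, with the uniform probability measure. This is an $N$-dimensional Euclidean space. Put $\phi_w(\omega)=\phi(\operatorname{col}(\omega w))$, a unit vector with mean zero.

Let $\Pi_{w,t}$ be the orthogonal projection onto the span of the $\phi_{w'}$ with $w'$ at distance at most $t$ from $w$. Define
$$\Phi_w=\frac1\rho\sum_{t=0}^{\rho-1}\Pi_{w,t}.$$
Define an array $x^w=(x^w_\omega)_{\omega\in\Omega}$ of points of $\mathcal H$ by
$$\langle x^w_\omega,f\rangle=(\Phi_wf)(\omega)\qquad\text{for all }f\in\mathcal H .$$
Every such array has mean zero.

For a generator $s$, inclusion of balls gives $\Pi_{w,t}\preceq\Pi_{ws,t+1}$. Summing over $t$ gives $\Phi_w\preceq\Phi_{ws}+I/\rho$. By symmetry,
$$\sigma(x^w-x^{ws})=\|\Phi_w-\Phi_{ws}\|\le1/\rho.\tag{7}$$

Let $(U_wf)(\omega)=f(\omega w)$. Then $U_w\phi_{w'}=\phi_{ww'}$, so $\Phi_w=U_w\Phi_oU_w^{-1}$ and $x^w_\omega=U_wx^o_{\omega w}$. Thus $x^w$ is a relabeled isometric copy of $x^o$. It depends only on the permutation of $\Omega$ induced by $w$.

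To obtain inputs for $A$, embed $\mathcal H$ isometrically in $\mathbb R^d$, repeat each point $\lfloor n/N\rfloor$ times, and fill the remaining positions with zeros. Fewer than $\epsilon n/2$ zeros are added. The means stay zero and the bound in (7) still holds.

**Step 4: accuracy nearly determines $A(x^w)$.** Let $S$ be the set of points of color $0$. After repetition and padding, it occupies at least $(1-\epsilon)n$ positions.

Fix a unit vector $f\in\mathcal H$. Since $\Phi_o$ is a self-adjoint contraction that fixes $\phi_o$,
$$\Phi_of=\langle f,\phi_o\rangle\phi_o+g,\qquad g\perp\phi_o,\quad\|g\|\le1,\quad g=\sum_{|w|<\rho}c_w\chi_w .$$
By Lemma 7, the Gram matrix of the $\chi_w$ is within $K\zeta$ of the identity in spectral norm. It follows that $\sum c_w^2\le2$. Since $g\perp\chi_o$, it also follows that $|c_o|\le\sqrt2K\zeta$.

On $S$, the function $\phi_o=\chi_o$ is the constant $\phi(0)$. Using (5), with error $\zeta$ in each entry, we obtain
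$$|\mathbb E_0g|\le3K\zeta=\frac{3\sqrt\alpha}b,\qquad\operatorname{Var}_0(\Phi_of)\le2\Big(\frac{12}b+K\zeta\Big)\le\frac{26}b .$$
Taking suprema over $f$ gives $\|\bar x^o_S-\phi(0)\phi_o\|\le3\sqrt\alpha/b$ and $\sigma_S(x^o)^2\le26/b$. The corresponding bounds hold for every copy $x^w$. Accuracy therefore yields
$$\|A(x^w)-\phi(0)\phi_w\|\le\sqrt\alpha\Big(\frac3b+B\sqrt{\frac{130}b}\Big)\le\frac{\sqrt\alpha}4.\tag{8}$$

**Step 5: a random walk.** Let $Z_0$ be uniform in the finite group of permutations of $\Omega$ induced by $\Gamma$. Obtain $Z_{t+1}$ from $Z_t$ by multiplying on the right by a uniform generator. This walk is stationary and reversible. With $A_t=A(x^{Z_t})$, Ball's inequality [1] states that
$$\mathbb E\|A_t-A_0\|^2\le t\,\mathbb E\|A_1-A_0\|^2 .$$
It follows by diagonalizing the transition matrix and using $1-z^t\le t(1-z)$ on $[-1,1]$.

By (6) and Lemma 7, $\mathbb E\|\phi_{Z_{6T}}-\phi_{Z_0}\|^2\ge2-2(\frac14+\zeta)\ge1$. Combining this with (8) and $|\phi(0)|\ge\sqrt\alpha$ gives $\mathbb E\|A_{6T}-A_0\|^2\ge\alpha/4$. Some adjacent pair must therefore satisfy
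$$\|A(x^w)-A(x^{ws})\|\ge\sqrt{\frac\alpha{24T}}\ge\frac1b\sqrt{\frac{\alpha\rho}{24}}\;\sigma(x^w-x^{ws}),$$
where the last step uses (7). Substituting the values of $\alpha$, $b$ and $\rho$ proves the theorem. ∎

## 7 Conclusions

With a suitable gradient estimator, Rob-ULA recovers the spread of the clean posterior even when its location error is far larger than that spread. The relative error has order $\sqrt{\epsilon\log d}$, and this order is optimal in the sense of Theorem 4 and Corollary 5.

The lower bound concerns samplers that apply a fixed estimator to the current gradients. It does not cover methods that use Hessians or retain weights between iterations. The individual losses in Corollary 5 need not be convex, although their sum is. Finally, for estimators with suboptimal error, the best exponent of $\log d$ lies between $1/6$ and $1/2$, and we have not determined it.

## References

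1. K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *GAFA*, 1992.
2. K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
3. K. Bhatia, Y.-A. Ma, A. Dragan, P. Bartlett, M. Jordan. Bayesian robustness: a nonasymptotic viewpoint. arXiv:1907.11826.
4. T. Boudou, B. Le Bars, N. Gupta, A. Bellet. Tight stability bounds for robust distributed learning. arXiv:2506.18020.
5. T. Boudou, B. Le Bars, N. Gupta, A. Bellet. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123.
6. L. Bowen. The ergodic theory of free group actions: entropy and the f-invariant. *Groups Geom. Dyn.*, 2010.
7. S. Chen, J. Ding, M. Majid, W. McKelvie. Computation-utility-privacy tradeoffs in Bayesian estimation. arXiv:2603.18254.
8. A. Dalalyan, A. Minasyan. All-in-one robust estimator of the Gaussian mean. *Ann. Statist.*, 2022.
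9. I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Being robust (in high dimensions) can be practical. *ICML*, 2017.
10. Y. Dong, S. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*, 2019.
11. A. Durmus, É. Moulines. High-dimensional Bayesian inference via the unadjusted Langevin algorithm. *Bernoulli*, 2019.
12. V. Iverson, G. Kamath, A. Mouzakis, A. Smith. Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.
13. A. Jambulapati, J. Li, K. Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. *NeurIPS*, 2020.
14. K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.
15. N. Linial, A. Magen, A. Naor. Girth and Euclidean distortion. *GAFA*, 2002.
16. S. Minsker, S. Yao. Generalized median of means principle for Bayesian inference. arXiv:2203.06617.
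17. A. Naor, Y. Peres, O. Schramm, S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 2006.
18. T. Pittas, A. Pensia. Optimal robust estimation under local and global corruptions. arXiv:2410.17230.
19. A. Prasad, A. Suggala, S. Balakrishnan, P. Ravikumar. Robust estimation via robust gradient estimation. *JRSS B*, 2020.
20. J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
21. B. Wu, P. Tian, Y. Wang, D. Blei. Distributionally robust posterior sampling: a variational approach. arXiv:2612.18049.

## A Proof of Theorem 1

Put $\nu(E)=\min\{\sqrt{2p}\,\|E\|,\|E\|_F\}$, so that $\nu(E)\ge\|E\|$. Our choice of $p$ gives $d^{2/p}\le2$, and hence $\|E\|_p^2\le2\|E\|^2$.

### A.1 The smoothed norm

**Lemma 8.** *The function $\Psi$ is convex and differentiable, and:*

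1. $\frac14\|Y\|^2\le\Psi(Y)\le\|Y\|^2$;
2. $\nabla\Psi(Y)=YQ$ *for some* $Q\succeq0$ *with* $\operatorname{tr}Q\le2$;
3. $\langle\nabla\Psi(Y')-\nabla\Psi(Y),\,E-(Y'-Y)\rangle\le\nu(E)^2/4$ *for all* $Y,Y',E$.

*Proof.* The function $\Psi$ is a Moreau envelope, so it is convex and differentiable. Taking $Z=Y$ gives the upper bound in part 1, and $\|Y\|\le\|Z\|_p+\|Y-Z\|_F$ gives the lower bound.

At the minimizer $Z$, the gradient $G=\nabla\Psi(Y)=Y-Z$ is also the gradient of $\frac12\|Z\|_p^2$. Thus $G=ZQ_0$, where
$$Q_0=(Z^\top Z)^{p/2-1}/\|Z\|_p^{p-2},$$
with $Q_0=0$ if $Z=0$. Hölder's inequality gives $\operatorname{tr}Q_0\le d^{2/p}\le2$. Since $Y=Z(I+Q_0)$, part 2 holds with $Q=(I+Q_0)^{-1}Q_0$.

Let $q=p/(p-1)$. By Ball, Carlen and Lieb [2], the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$. It is the conjugate of $\frac12\|\cdot\|_p^2$, so its gradient at $G$ is $Z$. Using $Y=Z+G$, we obtain
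$$\langle G'-G,Y'-Y\rangle\ge\frac{\|G'-G\|_q^2}{p-1}+\|G'-G\|_F^2 .$$
Applying Young's inequality with either term bounds the left side of part 3 by $\frac14\min\{(p-1)\|E\|_p^2,\|E\|_F^2\}$. ∎

### A.2 Stability of the weights

For any $s\ge s(X)$, let $u$ be given by step 3 of Algorithm 1. Put
$$Y=D_uX,\qquad G=\nabla\Psi(Y)=YQ,\qquad R(X,s)=\frac1{\sqrt n}\sum_i(1-u_i^2)X_i,$$
where subscripts denote rows. Write $\tau=\epsilon n$.

Suppose first that $s>0$. Stationarity in $u_i$ reads
$$\langle G_i,X_i\rangle=u_i\,X_i^\top QX_i=\frac{s^2}\tau(1-u_i).\tag{9}$$
Hence $u_i\in[0,1]$. Multiplying (9) by $u_i$ bounds $Y_i^\top QY_i$. Comparing with the weights that define $s(X)$ shows that the minimum in step 3 is at most $3s^2/2$. Together these give
$$Y_i^\top QY_i\le\frac{s^2}{4\tau},\qquad\|\mathbf 1-u\|\le\sqrt{3\tau},\qquad\|Y\|\le\sqrt6\,s.\tag{10}$$
If $s=0$, then $X$ has at most $\tau$ nonzero rows and $Y=0$. In that case (9) and (10) hold with $Q=0$.

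**Lemma 9.** *If $s\ge s(X)$ and $s'\ge s(X')$, then*
$$\|R(X',s')-R(X,s)\|\le30\sqrt\epsilon\,\eta,\qquad\eta=\max\{\nu(X'-X),|s'-s|\}.$$

*Proof.* Assume $s'\ge s$. Put $E=X'-X$, $v=u'-u$ and $z=s'\|v\|/\sqrt\tau$. Subtract the two versions of (9), multiply by $v_i$ and sum:
$$\langle G'-G,D_vX\rangle+\langle G',D_vE\rangle=-z^2+\frac{s'^2-s^2}\tau\langle\mathbf 1-u,v\rangle .$$
Since $Y'-Y=D_vX+D_{u'}E$, this becomes
$$z^2=\langle G'-G,\,D_{u'}E-(Y'-Y)\rangle-\langle G',D_vE\rangle+\frac{s'^2-s^2}\tau\langle\mathbf 1-u,v\rangle .$$
The first term is at most $\eta^2/4$ by Lemma 8. By (10), the second is at most
$$\sum_i|v_i|\,|Y_i'^\top Q'E_i|\le\frac{s'\|v\|}{2\sqrt\tau}\sqrt{\operatorname{tr}(Q'E^\top E)}\le\frac{z\eta}{\sqrt2}.$$
The third is at most $2\sqrt3\,z\eta$, again by (10). Solving the quadratic inequality gives $z\le5\eta$.

Finally, $u_i'^2X_i'-u_i^2X_i=v_i(Y_i+Y_i')+u_iu_i'E_i$. Therefore
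$$\sqrt n\,\big(R(X',s')-R(X,s)\big)=\sum_i(1-u_iu_i')E_i-(Y+Y')^\top v .$$
By (10), the right side has norm at most $2\sqrt{3\tau}\,\eta+2\sqrt{6\tau}\,z\le30\sqrt\tau\,\eta$. ∎

### A.3 Completing the proof

The scale $s(X)$ is a minimum of functions that are $1$-Lipschitz in spectral norm, so it is also $1$-Lipschitz. For an array $x$, write $R(x)=R(X,s(X))$, where $X$ has rows $x_i/\sqrt n$. Lemma 9 gives
$$\|R(x')-R(x)\|\le30\sqrt\epsilon\,\nu(X'-X).\tag{11}$$

*Convergence.* Step 4 is the map $\mu\mapsto\bar x-R(x-\mu)$. Translating an array by $z$ changes $X$ by a matrix of Frobenius norm $\|z\|$. By (11), the map contracts by the factor $30\sqrt\epsilon\le1/2$. Its unique fixed point $\hat\mu$ is translation equivariant.

*Sensitivity.* The correction $r=\bar x-\hat\mu(x)$ satisfies $r=R(x-\bar x+r)$. Apply (11) once to the change in the centered array and once to the change in $r$:
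$$\|r-r'\|\le30\sqrt{2p\epsilon}\,\sigma(x-x')+\tfrac12\|r-r'\| .$$
Thus $\delta(\hat\mu)\le60\sqrt{2p\epsilon}\le210\sqrt{\epsilon\log(2d)}$.

*Accuracy.* Let $|S|\ge(1-\epsilon)n$ and $t=\|\bar x_S-\hat\mu\|$. Take $X$ and $u$ at the fixed point. The indicator of $S$ is feasible in step 2, so $s\le\|D_{\mathbf 1_S}X\|\le\sigma_S(x)+t$. Since $\sum_iu_i^2(x_i-\hat\mu)=0$,
$$\sum_{i\in S}(x_i-\hat\mu)=\sum_{i\in S}(1-u_i^2)(x_i-\hat\mu)-\sum_{i\notin S}u_i^2(x_i-\hat\mu).$$
Dividing by $n$ and using (10) gives
$$(1-\epsilon)t\le(2\sqrt3+\sqrt6)\sqrt\epsilon\,(\sigma_S(x)+t).$$
For $\epsilon\le1/3600$, this implies $t\le7\sqrt\epsilon\,\sigma_S(x)$.

*Computation.* Step 2 is a semidefinite program. Using any $s\in[s(X)+\zeta,s(X)+2\zeta]$ changes the update by at most $\zeta$, by Lemma 9. Step 3 then has a $\zeta^2/\tau$-strongly convex objective whose minimizer lies in $[0,1]^n$, and evaluating $\Psi$ is itself a convex program. The ellipsoid method solves these programs within the stated bound.

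The initial error is at most $7\sqrt\epsilon\,\sigma(x)$, and each iteration halves the error up to an additive $O(\zeta)$. Thus $O(\log(2+\sigma(x)/\zeta))$ iterations suffice, after rescaling $\zeta$ by a constant. ∎

## B Proof of Lemma 7

Let $N$ be a multiple of $2(b-1)T/\alpha^2$. Then all the numbers $N\pi_iP_{ij}$ are even integers. Color $N\pi_i$ points of $\Omega$ with color $i$. By reversibility, there is an involution $\iota$ without fixed points that sends exactly $N\pi_iP_{ij}$ points of color $i$ to color $j$. Let each generator $s$ act by $\tau_s^{-1}\iota\,\tau_s$, where the $\tau_s$ are independent uniform color-preserving permutations.

Fix a subtree that contains $o$ and has at most $\ell$ vertices. Explore two copies of it from independent uniform points of $\Omega$. To cross an edge labeled $s$ from $\omega$, reveal in turn
$$\omega_1=\tau_s\omega,\qquad\omega_2=\iota\omega_1,\qquad\omega'=\tau_s^{-1}\omega_2 .$$
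Compare this with an ideal exploration, which draws $\omega_1$ uniformly from the color class of $\omega$ and $\omega'$ uniformly from the color class of $\omega_2$. The colors in the ideal exploration form two independent copies of the chain on the tree.

Until a point repeats, each required permutation value is still unrevealed, and is uniform among the available points of its color. The two explorations can therefore be coupled to agree until an ideal draw repeats an earlier point. There are at most $4\ell$ draws and $6\ell$ earlier points, and every color class has at least $\alpha N$ elements. The coupling fails with probability at most $24\ell^2/(\alpha N)$.

Let $\varphi$ be a function of the colors on the subtree. Write $\bar\varphi$ for its mean on the tree and $\hat\varphi$ for its average over starting points in $\Omega$. Applying the coupling to the product of the two copies of $\varphi-\bar\varphi$ gives
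$$\mathbb E(\hat\varphi-\bar\varphi)^2\le\frac{200\,\ell^2\|\varphi\|_\infty^2}{\alpha N}.$$

There are at most $3K^2+1$ expectations in (4)–(6). Write the conditional ones using the factor $\mathbf 1\{W_o=0\}/\pi_0$. Each then involves a function with $\|\varphi\|_\infty\le16T/\alpha$ on a subtree with $\ell\le7T$. For (6), we also average over $w_*$ and use Jensen's inequality.

Every mean squared error is thus at most $CT^4/(\alpha^3N)$. By Chebyshev's inequality and a union bound, all errors are at most $\zeta$ with positive probability once
$$N\ge CK^4b^2T^4\alpha^{-4}.$$
Since $K\le2^{\rho+1}$ and $T=b^2\rho$, an admissible $N\le C\,32^\rho B^{20}\epsilon^{-4}$ exists. ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 3

For unit vectors $u,v$, Cauchy–Schwarz gives $\frac1n\sum_i\langle a_i,u\rangle^2\langle a_i,v\rangle^2\le C_4$. Assumptions 1–3 therefore hold with $\Lambda=\sqrt{C_4}$, $m=1/2$, $L=1+2\sqrt{C_4}$ and $M=0$.

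Let $H=\nabla^2F$, so that $\Sigma^*=(nH)^{-1}\succeq I/(nL)$. The clean chain has stationary mean $\tilde\theta$ and covariance $(nH)^{-1}(I-hH/2)^{-1}$, which lies between $\Sigma^*$ and $(1+hL)\Sigma^*$.

Apply Theorem 2 with $\theta_0=\tilde\theta$ and let $k\to\infty$. The stationary means differ by at most $\Delta$. In every direction, the stationary standard deviations differ by a relative amount of at most $\beta\sqrt{6L/m}$. Both claims follow. ∎

### C.2 Proof of Corollary 5

Let $x,y$ be arrays with mean zero and $\sigma(y)\le1$, and let $v$ be a unit vector. Define
$$H_i=y_iv^\top+vy_i^\top-\langle y_i,v\rangle vv^\top,\qquad g_i(\theta)=\tfrac12\|\theta\|^2+\tfrac\Lambda4\theta^\top H_i\theta+\langle x_i-A(x),\theta\rangle .$$
Take all observations to be clean. Since $\sum_iH_i=0$, we have $\nabla^2F=I$.

For unit vectors $u,u'$,
$$\langle u',H_iu\rangle=\big\langle y_i,\ \langle v,u\rangle u'+\langle v,u'\rangle(u-\langle v,u\rangle v)\big\rangle .$$
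The second argument has norm at most $2$, so Assumption 3 holds. Also $H_iv=y_i$. By translation equivariance, the estimated gradient is
$$\mathcal G(\theta)=\theta+A\big(x+\tfrac\Lambda2(H_i\theta)_i\big)-A(x),\qquad\mathcal G(0)=0 .$$

(a) Take $x,x'$ from Theorem 4. Let $y=(x'-x)/\sigma(x'-x)$, and let $v$ be the direction of $A(x)-A(x')$. At $t=2\sigma(x'-x)/\Lambda$,
$$\langle\mathcal G(tv),v\rangle=t-\|A(x)-A(x')\|\le t(1-\Lambda\delta_*/2)<0 .$$
For every $h>0$, the update increases the distance between $0$ and $tv$.

(b) Restrict $A$ to the arrays with mean zero, normed by $\sigma$. The Lipschitz constant of a locally Lipschitz map on this space is the supremum of its derivative norms at points of differentiability. By Theorem 4, we may therefore choose $x,y,v$ with $DA(x)[y]=-\delta_*v/2$. Then $\mathcal J=D\mathcal G(0)$ satisfies $\mathcal Jv=(1-\Lambda\delta_*/4)v$.

Repeating the losses does not change $\mathcal G$. With the noise held fixed, induction on $k$ shows that $\sqrt{Jn}\,\theta_k\to z_k$ as $J\to\infty$, where
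$$z_0=0,\qquad z_{k+1}=(I-h\mathcal J)z_k+\sqrt{2h}\,\xi_{k+1}.$$
Moreover,
$$\operatorname{Var}\langle v,z_k\rangle=2h\sum_{j<k}\big\|((I-h\mathcal J)^j)^\top v\big\|^2\ge2h\sum_{j<k}\big(1-h+h\Lambda\delta_*/4\big)^{2j}.$$
Fatou's lemma, applied to the squared difference of two independent copies, gives the claim. ∎

### C.3 Proof of Corollary 6

We may assume that $\delta(A)$ is finite. Given $x$ and $|S|\ge(1-\epsilon)n$, form $x'$ by replacing every $x_i$ with $i\in S$ by $\bar x_S$. Then $\bar x'=\bar x$, $A(x')=\bar x_S$ and $\sigma(x-x')\le\sigma_S(x)$. Hence $A$ is $(\delta(A)/\sqrt\epsilon)$-accurate.

Let $B=(\log\min(n,d))^{1/6}$. If $\delta(A)>B\sqrt\epsilon$, we are done. Otherwise $A$ is $B$-accurate. The assumption $\min(n,d)\ge C\epsilon^{-20}$ implies the size condition of Theorem 4, which gives
$$\delta(A)\ge cB^{-2}\sqrt{\epsilon\log\min(n,d)}=cB\sqrt\epsilon .\qquad∎$$
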